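\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\res}{\upharpoonright}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\ZPP}{\mathrm{ZPP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\LOSSY}{\mathrm{LOSSY}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\FPSPACE}{\mathrm{FPSPACE}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bounded Randomness in Polynomial Time\\ and Collapses of PSPACE}
\author{Claude}
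\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buss, Cenzer and Remmel gave several equivalent definitions of bounded
polynomial space (BPS) randomness. We ask, for each definition, whether it
still yields the BPS random reals when it is restricted to polynomial time.
The answer depends on the definition. For martingales it does if and only if
$\Pt=\PSPACE$. For Martin-L\"of tests it does if and only if $\ZPP=\PSPACE$.
For tests given as ranges of functions it does if and only if $\AM=\PSPACE$.
For compression with a probabilistic encoder the exact condition is
$\BPP=\PSPACE$, and with a deterministic encoder it is that $\PSPACE$ reduces
to the Lossy Code problem. For Kolmogorov complexity with no encoder, we show
that $\BPP=\PSPACE$ is sufficient and $\AM=\PSPACE$ is necessary. The result
for $\AM$ comes from a way of using a test to cut the interactive proof for
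$\PSPACE$ down to a constant number of rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A real $X\in\bits^\omega$ can fail to be random by lying in a small set, by
having short descriptions, or by letting a gambler win. Buss, Cenzer and
Remmel~\cite{BCR} studied \emph{bounded} versions of these three conditions,
in which the failure has to appear on schedule. In their polynomial space
version, $n$ bits of nonrandomness must be visible in a prefix of length
polynomial in~$n$, for every~$n$. They proved that tests, Kolmogorov
complexity and martingales then define the same class, the \emph{BPS random}
reals. They also observed that a test may be presented either by a membership
algorithm or as the range of a function.

The schedule in these definitions is already computable in polynomial time.
Polynomial space is needed only to evaluate the test, the decompressor or the
martingale. This paper asks whether it is needed there. If one of the
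definitions is restricted to polynomial time, does it still define BPS
randomness?

It does if $\Pt=\PSPACE$, so we look for the exact complexity-theoretic
content of the question. It turns out that the definitions, although
interchangeable in polynomial space, lead to different classes in the chain
\[
\Pt\subseteq\LOSSY\subseteq\ZPP\subseteq\BPP\subseteq\AM\subseteq\PSPACE .
\]
Here $\LOSSY$ consists of the languages reducible to Korten's Lossy Code
problem~\cite{Korten}. Polynomial time martingales define BPS randomness if
and only if $\Pt=\PSPACE$. Polynomial time tests do so if and only if
$\ZPP=\PSPACE$ when they are given by membership, and if and only if
$\AM=\PSPACE$ when they are given as ranges.

For compression, a further distinction arises. Short descriptions can always
be found in polynomial space, but in polynomial time one must say whether an
encoder is required. With a deterministic encoder the exact condition is
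$\LOSSY=\PSPACE$, and with a probabilistic encoder it is $\BPP=\PSPACE$. With
no encoder we do not obtain an exact condition: $\BPP=\PSPACE$ is sufficient
and $\AM=\PSPACE$ is necessary. None of the necessity statements relativizes.

Both directions use the form of the definitions in~\cite{BCR}. Since any
polynomial schedule is allowed, a test can read further along~$X$ and use
those bits as its coins. If they are bad coins, that is itself evidence
against~$X$. Since the schedule must be met for every~$n$, the reals which fail
a test form a closed set. The Baire category theorem then turns a hypothesis
about individual reals into one algorithm which works at all large lengths.

Resource-bounded versions of Kurtz and Schnorr randomness were studied by
Wang~\cite{Wang}, and Sureson~\cite{Sureson} proved a three-way equivalence for
a polynomial space version of Schnorr randomness. For polynomial time, the
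closest comparisons that we know concern dimension. Nandakumar, Pulari,
Akhil~S and Sarma~\cite{NPSS} showed that one-way functions separate the
martingale and compression versions of dimension, with a partial converse for
samplable distributions. Hitchcock, Sekoni and Shafei~\cite{HSS} separated
polynomial time dimension from counting dimension under the same assumption.

Two lines of work in complexity theory are close to our proofs. Building on
Impagliazzo and Wigderson~\cite{IW} and Trevisan and Vadhan~\cite{TV}, Allender
et al.~\cite{ABKMR} showed that dense sets of strings of high space-bounded
Kolmogorov complexity are hard for $\PSPACE$ under zero-error reductions. Once
the category argument is in place, our derivations of $\BPP=\PSPACE$ and
$\ZPP=\PSPACE$ are adaptations of theirs. For tests given as ranges, that
method yields only $\PSPACE=\ZPP^{\NP}$.

To reach $\AM$ we need a uniform hardness versus randomness result for
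Arthur--Merlin protocols. Such results are due to Gutfreund, Shaltiel and
Ta-Shma~\cite{GST} and to Shaltiel and Umans~\cite{SU}; see also~\cite{MM}.
The generators of~\cite{GST,SU} require hardness against protocols of
superpolynomial running time, so they do not give the collapse that we need.
Our main technical step is a different construction, which has only polynomial
overhead. It shows that if $\AM\ne\PSPACE$, then one fixed $\PSPACE$ set, of
density at most $2^{-N^{1/5}}$ at large lengths~$N$, has infinite intersection
with every $\coNP$ set of inverse polynomial density. This hitting set is much
too large to derandomize $\AM$, but it is small enough to be a test in the
sense of~\cite{BCR}.

Section~\ref{sec:defs} contains the definitions and the main theorem.
Section~\ref{sec:suff} proves that the collapses are sufficient.
Section~\ref{sec:nec} proves that they are necessary, and gives an oracle
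relative to which they are not. Section~\ref{sec:concl} lists some open
problems.

\section{Bounded polynomial time randomness}\label{sec:defs}

We first recall the definitions of~\cite{BCR} and give their polynomial time
(BPT) versions. We then state the main theorem and the known results used in
its proof.

\subsection{Six definitions for BPT randomness}

We write $X\res n$ for the first $n$ bits of~$X$. The \emph{density} of
$A\subseteq\bits^N$ is $\mu(A)=|A|2^{-N}$. The class $\FP$ consists of the
polynomial time functions, and $\FPSPACE$ consists of the polynomial space
functions with output of polynomial length. A \emph{length function} is a
function $f:\mathbb N\to\mathbb N$ such that $1^n\mapsto1^{f(n)}$ is in~$\FP$.

\subsubsection{Tests}

A \emph{test} consists of a length function~$f$ and sets
$H_n\subseteq\bits^{f(n)}$ with $\mu(H_n)\le2^{-n}$. A real $X$ \emph{fails}
the test if $X\res f(n)\in H_n$ for all~$n$. It is a \emph{$\mathcal C$ test}
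if $\{(1^n,\sigma):\sigma\in H_n\}$ is in the class~$\mathcal C$.
In~\cite{BCR}, $f$ is increasing and shorter strings are allowed. This makes no
difference for $\Pt$, $\NP$ or $\PSPACE$, since a string can be replaced by all
its extensions of a given length.

In the range presentation~\cite[Proposition~3.2]{BCR}, the $n$th set consists
of those values $G(1^n,\tau)$, for $|\tau|\le f(n)$, which have length at most
$f(n)$. If $G\in\FP$, extending these strings to length $f(n)$ gives an $\NP$
test. Conversely, an $\NP$ test has a range presentation, with a larger~$f$, in
which $\tau$ is a string together with its witness.

\begin{definition}
A real is \emph{Martin-L\"of BPT random} if it fails no $\Pt$ test, and
\emph{range BPT random} if it fails no $\NP$ test.
\end{definition}

\subsubsection{Compression}

An \emph{$M$-description} of $\sigma$ is a string $\tau$ with $M(\tau)=\sigma$.
The function $M$ \emph{compresses} $X$ if there is a length function $f$ such
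that, for all~$n$, the string $X\res f(n)$ has an $M$-description of length at
most $f(n)-n$. An \emph{encoder} for this compression is a polynomial time
algorithm which outputs such a description on input $(1^n,X\res f(n))$, for
all~$n$. A \emph{probabilistic encoder} does so with probability at
least~$2/3$.

\begin{definition}
A real is \emph{Kolmogorov BPT random} if no $M\in\FP$ compresses it. It is
\emph{encoder BPT random} if no $M\in\FP$ compresses it with an encoder, and
\emph{probabilistic encoder BPT random} if none does so with a probabilistic
encoder.
\end{definition}

\subsubsection{Martingales}

A \emph{martingale} is a function $d$ from strings to nonnegative dyadic
rationals with $d(\emptyset)=1$ and $2d(\sigma)=d(\sigma0)+d(\sigma1)$. It
\emph{succeeds} on $X$ if there is a length function $f$ with
$d(X\res f(n))\ge2^n$ for all~$n$.

\begin{definition}
A real is \emph{martingale BPT random} if no martingale in $\FP$ succeeds
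on it.
\end{definition}

\subsection{Equivalences}

The polynomial space versions of these definitions all agree.

\begin{theorem}[{\cite[Theorems 3.9 and 3.11]{BCR}}]\label{thm:BCR}
For a real~$X$, the following are equivalent: $X$ fails no $\PSPACE$ test; no
$\FPSPACE$ function compresses~$X$; no $\FPSPACE$ martingale succeeds on~$X$.
\end{theorem}

Such a real is called \emph{BPS random}. It is then BPT random in all six
senses. Our main theorem concerns the converses.

\begin{theorem}\label{thm:main}
BPS randomness coincides with
\begin{enumerate}
\item martingale BPT randomness if and only if $\Pt=\PSPACE$;
\item encoder BPT randomness if and only if $\LOSSY=\PSPACE$;
\item Martin-L\"of BPT randomness if and only if $\ZPP=\PSPACE$;
\item probabilistic encoder BPT randomness if and only if $\BPP=\PSPACE$;
\item range BPT randomness if and only if $\AM=\PSPACE$;
\item Kolmogorov BPT randomness if $\BPP=\PSPACE$, and only if $\AM=\PSPACE$.
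\end{enumerate}
\end{theorem}

An instance of \emph{Lossy Code}~\cite{Korten} is a pair of circuits
$C:\bits^\lambda\to\bits^{\lambda-1}$ and
$D:\bits^{\lambda-1}\to\bits^\lambda$. A \emph{solution} is a string $x$ with
$D(C(x))\ne x$. A language is in $\LOSSY$ (see~\cite{CLMP}) if a deterministic
polynomial time machine decides it with an oracle for Lossy Code, whichever
solutions the oracle returns. At least half of all $x$ are solutions, and
solutions can be checked, so $\LOSSY\subseteq\ZPP$.

Each of the six notions has a countable family of \emph{associated tests}, and
every real which is not random in that sense fails one of them. For the two
test notions these are the $\Pt$ tests and the $\NP$ tests. For a martingale
$d\in\FP$ and a length function~$f$, we take the $\Pt$ test
\[
H_n=\{\sigma\in\bits^{f(n)}:d(\sigma)\ge2^n\}.
\]
For $M\in\FP$ and~$f$, we take the $\NP$ test
\[
H_n=\{\sigma\in\bits^{f(n+1)}:\sigma\text{ has an $M$-description of length}
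\le|\sigma|-n-1\}.
\]
If there is an encoder, we keep only those $\sigma$ for which it finds such a
description on input $(1^{n+1},\sigma)$, and obtain a $\Pt$ test. If there is a
probabilistic encoder, we keep those $\sigma$ for which it finds one with
probability at least~$2/3$.

In particular, range BPT randomness implies the other five notions. So if
$\AM\ne\PSPACE$, Theorem~\ref{thm:main} gives a real which is BPT random in all
six senses but is not BPS random.

\subsection{Tools from complexity theory}\label{sec:tools}

\subsubsection{Hard truth tables}

For a string $T$ whose length is a power of two, $\CC(T)$ is the size of the
smallest circuit with truth table~$T$. Constants are free, so fixing input
variables cannot increase $\CC$. Umans~\cite{Umans} gives a constant $g$ and a
polynomial time algorithm with the following property. Given $1^s$ and $T$ with
$\CC(T)\ge s^g$, it lists strings of length~$s$ on which every circuit of size
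$s$ has acceptance frequency within $1/s$ of its acceptance probability.

\begin{lemma}\label{lem:hard}
Suppose $\BPP=\PSPACE$. For each $\Psi\in\FPSPACE$ there are $c\ge1$ and
$\Psi^*\in\FP$ such that $\Psi^*(x,T)=\Psi(x)$ whenever
$\CC(T)\ge(|x|+2)^c$.
\end{lemma}

\begin{proof}
The length and the bits of $\Psi(x)$ are given by a language in $\PSPACE$, and
hence in $\BPP$. Run its algorithm on all the strings in Umans's list and take
the majority answer.
\end{proof}

\subsubsection{Arithmetization}

Throughout, $y$ is a closed prenex quantified Boolean formula with a 3CNF
matrix. Deciding the truth of $y$ is $\PSPACE$-complete. We use Shen's
form~\cite{Shen} of Shamir's arithmetization~\cite{Shamir}.

From $y$ one computes, in polynomial time, positive integers $m,p,q$ with
$\max(|y|,m,p)\le q\le\poly(|y|)$, an arithmetic formula for a polynomial
$F_p\in\F_2[x_1,\dots,x_m]$, indices $v(1),\dots,v(p)\in\{1,\dots,m\}$, and
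polynomials $\Phi_1,\dots,\Phi_p$. Each $\Phi_i(t,u_0,u_1)$ is one of $u_0u_1$,
$u_0+u_1+u_0u_1$ and $(1+t)u_0+tu_1$. Let $x[v\leftarrow t]$ be $x$ with
coordinate $v$ replaced by~$t$, and define
\begin{equation}\label{eq:rec}
F_{i-1}(x)=\Phi_i\bigl(x_{v(i)},\,F_i(x[v(i)\leftarrow0]),\,
F_i(x[v(i)\leftarrow1])\bigr)\qquad(1\le i\le p).
\end{equation}
Then every $F_i$ has total degree at most~$q$, and $F_0$ is the constant $1$ if
$y$ is true and $0$ if $y$ is false.

Let $s(k)$ be the least number of the form $2\cdot3^e$ which is at least~$k$,
so $s(k)\le3k$. For such~$s$, the polynomial $\xi^s+\xi^{s/2}+1$ is irreducible
over $\F_2$, and we use it to identify $\F_{2^s}$ with $\bits^s$.
By~\eqref{eq:rec}, each $F_i$ can be evaluated over $\F_{2^s}$ in space
$\poly(q,s)$.

\subsubsection{Protocols, hashing and decoding}

We also use the following four results.
\begin{enumerate}
\item[(F1)] A language with a public coin protocol having a constant number of
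messages is in $\AM$, and parallel repetition reduces the error of such
protocols exponentially~\cite{BM}. Every language in $\AM$ has a two-message
protocol with perfect completeness~\cite{FGMSZ}.
\item[(F2)] (Leftover hash lemma~\cite{HILL}.) If $h$ is uniform on a nonempty
set $\Lambda\subseteq\bits^n$ and $U$ is an independent uniform $k\times n$
matrix over $\F_2$, then $(U,Uh)$ is within statistical distance
$\frac12\sqrt{2^k/|\Lambda|}$ of uniform.
\item[(F3)] (Goldreich and Levin~\cite{GL}.) Given $\epsilon$ and an oracle
which agrees with the inner product $u\mapsto\langle u,x\rangle$ on a fraction
at least $\frac12+\epsilon$ of $\bits^s$, a randomized algorithm outputs $x$ in
time $\poly(s,1/\epsilon)$ with probability at least $1/\poly(s,1/\epsilon)$.
\item[(F4)] (Sudan, Trevisan and Vadhan~\cite{STV}.) There is a constant $c_0$
such that, given $q$, $\epsilon>c_0\sqrt{q/|\F|}$ and an oracle
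$Y:\F^m\to\F$, a randomized algorithm lists randomized oracle machines with the
following property. If $F$ has total degree at most $q$ and agrees with $Y$ on
a fraction at least $\epsilon$ of $\F^m$, then with probability at least $1/2$
some listed machine, with oracle~$Y$, computes $F$ with bounded error at every
point. The algorithm and the machines run in time
$\poly(m,q,\log|\F|,1/\epsilon)$.
\end{enumerate}

\section{Sufficiency of the collapses}\label{sec:suff}

This section proves the ``if'' directions of Theorem~\ref{thm:main}. Part~(1)
is immediate, since $\Pt=\PSPACE$ gives $\FP=\FPSPACE$. In the other parts, the
bits which follow a nonrandom prefix take the place of random coins. The
division into cases in Propositions \ref{prop:suffBPP} and~\ref{prop:suffLossy}
is in the spirit of Kabanets's easy witness method~\cite{Kabanets} and of the
compress-or-random arguments in~\cite{Korten,CLMP}.

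\begin{proposition}
Suppose $X$ is not BPS random. If $\ZPP=\PSPACE$, then $X$ fails a $\Pt$ test.
If $\AM=\PSPACE$, then $X$ fails an $\NP$ test.
\end{proposition}

\begin{proof}
Let $X$ fail the $\PSPACE$ test $(H_n)$ with length function~$f$. There are a
polynomial $w$ and a predicate $V(1^n,\sigma,\rho)$, for $|\sigma|=f(n+1)$ and
$|\rho|=w(n)$, which holds for all $\rho$ if $\sigma\in H_{n+1}$, and for a
fraction at most $2^{-n-1}$ of the $\rho$ otherwise. We may take $V\in\Pt$ in
the first case and, by~(F1), $V\in\NP$ in the second. The set
$H'_n=\{\sigma\rho:V(1^n,\sigma,\rho)\}$ has density at most
$2^{-n-1}+2^{-n-1}$, and $X$ fails $(H'_n)$.
\end{proof}

\begin{proposition}\label{prop:suffBPP}
If $\BPP=\PSPACE$ and $X$ is not BPS random, then some function in $\FP$
compresses $X$ with a probabilistic encoder.
\end{proposition}

\begin{proof}
Let $M\in\FPSPACE$ compress $X$ with length function~$f$. Let $E(\sigma)$ be
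the first shortest $M$-description of $\sigma$ if there is one of length at
most $|\sigma|$, and the empty string otherwise. Then $E\in\FPSPACE$. Take
$M^*$, $E^*$ and a common $c$ from Lemma~\ref{lem:hard}.

Given~$n$, put $\ell=f(2n+2)$ and $\theta=(\ell+2)^c$. Note that
$\ell\ge2n+2$. Let $R$ be the least power of two with $R\ge\kappa\theta^2$.
Here $\kappa\ge1$ is a constant so large that every circuit of size less than
$\theta$ on $\log R$ inputs has a code of at most $R/2$ bits. We have
$R/2\ge2n+2$.

Write $X\res(\ell+R)=\sigma T$ with $|\sigma|=\ell$, so that
$|E(\sigma)|\le\ell-2n-2$. We describe $\sigma T$ by
\[
1^n00\,T\,E(\sigma)\quad\text{if }\CC(T)\ge\theta,
\qquad\qquad
1^n01\,\sigma\,\gamma\quad\text{otherwise},
\]
where $\gamma$ is the first code of a circuit of size less than $\theta$
for~$T$. In both cases the length is at most $\ell+R-n$.

The decoder reads $n$ and computes $\ell$ and~$R$. In the first case it
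recovers $\sigma$ as $M^*(E(\sigma),T)$. In the second it recovers $T$
from~$\gamma$. It runs in polynomial time, because $n$ is written in unary.
Finally, the description is an $\FPSPACE$ function of $(1^n,\sigma T)$, so by
hypothesis it can be computed in probabilistic polynomial time.
\end{proof}

\begin{proposition}\label{prop:suffLossy}
If $\LOSSY=\PSPACE$ and $X$ is not BPS random, then some function in $\FP$
compresses $X$ with an encoder.
\end{proposition}

\begin{proof}
The hypothesis implies $\BPP=\PSPACE$, so we may keep $M,E,M^*,E^*,\ell,\theta$
and $R$ from the last proof. Let $T_n$ be the first string of length $R$ with
$\CC(T_n)\ge\theta$. It exists by counting. The map $1^n\mapsto T_n$ is in
$\FPSPACE$, so a machine $\mathcal B$ with a Lossy Code oracle computes it in
polynomial time $w=w(n)$.

Put $t=w+2n+2$ and write $X\res(\ell+w^2t)=\sigma\rho$ with $|\sigma|=\ell$.
The encoder simulates $\mathcal B$ on~$1^n$. At a query $(C,D)$ of input
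length~$\lambda$, it reads the next $t$ blocks of $\lambda$ bits from~$\rho$,
and answers with the first block which is a solution. There are at most $w$
queries and $\lambda\le w$, so $\rho$ is long enough.

If every query is answered, the encoder obtains $T_n$ and outputs
$1^n00\,\rho\,E^*(\sigma,T_n)$. The decoder repeats the simulation to obtain
$T_n$, and then recovers $\sigma$ using~$M^*$.

Otherwise there is a first query $(C,D)$ at which all $t$ blocks $x$ satisfy
$D(C(x))=x$. Let $u$ be the number of this query, written with exactly $w$
bits. Let $\rho'$ be $\rho$ with each of these blocks $x$ replaced by~$C(x)$.
The encoder outputs $1^n01\,u\,\sigma\rho'$. The earlier blocks are unchanged,
so the decoder can simulate $\mathcal B$ up to query~$u$, and then restore
$\rho$ using~$D$.

In both cases the description has length at most $|\sigma\rho|-n$.
\end{proof}

\section{Necessity of the collapses}\label{sec:nec}

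We now prove the ``only if'' directions. Each algorithm or protocol below is
shown to work for all sufficiently long formulas~$y$. The remaining formulas
are handled by a finite table.

\subsection{A covering lemma}

The hypothesis gives a different polynomial time test for each real. We first
extract a single test, by a category argument of the kind used in the study of
lowness for Kurtz randomness~\cite{GM}.

Call a set $A\subseteq\bits^*$ \emph{thin} if $A\in\PSPACE$ and there is an
integer $b\ge1$ such that $\mu(A\cap\bits^N)\le2^{-N^{1/b}}$ for all large~$N$.
Put $N_j=2^{2^j}$ and $S_j=\sum_{i<j}N_i$. Then $S_j\le N_j/2$.

\begin{lemma}\label{lem:cover}
Let $\mathcal F$ be a countable family of tests such that every real which is
not BPS random fails a member of $\mathcal F$. Let $A$ be thin. Then there are
a test $(H_n)\in\mathcal F$ with length function~$f$, an integer $J\ge1$, and a
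string $\sigma$ for which the following holds for all large~$j$. Put
$\pi_j=\sigma0^{S_j-|\sigma|}$ and $R_j=N_j+\dots+N_{j+J-1}$. Then
$N_j\le f(N_j)\le R_j$. Moreover, writing $\hat z=(\pi_jz)\res f(N_j)$, the set
\[
W_j=\{z\in\bits^{R_j}:\hat z\in H_{N_j}\}
\]
has density at most $2^{-N_j/2}$, and it contains every string
$z_0\cdots z_{J-1}$ with $z_e\in A$ and $|z_e|=N_{j+e}$ for all~$e$.
\end{lemma}

\begin{proof}
Adding all strings $0^N$ keeps $A$ thin, so assume that they belong to~$A$. Let
$Q$ be the set of reals $z_0z_1z_2\cdots$ with $z_j\in A$ and $|z_j|=N_j$ for
all~$j$. It is nonempty and compact.

No member of $Q$ is BPS random. Indeed, given~$n$, take the least $j$ such that
$N_j\ge n^b$ and $N_j$ is large enough for the density bound on~$A$. Then
$N_j=O(n^{2b}+1)$. The strings of length $S_{j+1}$ whose last $N_j$ bits are in
$A$ have density at most $2^{-n}$. These sets form a $\PSPACE$ test which every
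member of $Q$ fails.

The reals which fail a given test form a closed set, and countably many of
these closed sets cover~$Q$. By the Baire category theorem, there are
$(H_n)\in\mathcal F$ and a prefix $\sigma$ of a member of $Q$ such that every
member of $Q$ extending $\sigma$ fails $(H_n)$. We may extend $\sigma$ so that
its length is some~$S_i$. Choose $J$ with $f(n)\le n^{2^{J-1}}$ for all
$n\ge2$. Then $f(N_j)\le N_{j+J-1}\le R_j$.

Let $j\ge i$, and let $z=z_0\cdots z_{J-1}$ be as in the statement. Then
$\pi_jz000\cdots$ is in $Q$ and extends~$\sigma$, so $z\in W_j$. In particular
$H_{N_j}$ is nonempty, which forces $f(N_j)\ge N_j$. Fixing the first $S_j$
bits multiplies density by at most $2^{S_j}$. Hence
$\mu(W_j)\le2^{S_j-N_j}\le2^{-N_j/2}$.
\end{proof}

Since $J$ is a constant, $R_j$ is polynomial in~$N_j$. Also, for each $n\ge2$
some $N_j$ lies between $n$ and~$n^2$.

\subsection{Range tests and Arthur--Merlin protocols}

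In the interactive proof for~$y$, Merlin must send his $i$th polynomial before
he sees the $i$th challenge. Suppose, however, that he is confined to a short
list of polynomials which depends only on the earlier challenges. Then a random
point separates the correct polynomial from all the others on the list, and it
does no harm to show him the point in advance. Separating a short list by one
point is an idea from enumerative counting~\cite{CH}.

We use a test to confine Merlin to such a list. Arthur appends a random linear
hash of Merlin's polynomial to the earlier challenges, as in the direct product
generator of~\cite{Hirahara}, and requires the resulting string to be
nonrandom. This is so for the correct polynomial, but it can be so for only a
few others.

Given~$N$, put $k=\lfloor N^{1/4}\rfloor$, $s=s(2k)$ and $\F=\F_{2^s}$. Say
that $y$ is \emph{$N$-small} if $4q\le k$. For such~$y$, we parse a string of
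length $N$ as
\[
r_1\cdots r_p\;U\;w\;b .
\]
Here $r_i\in\F$, $U$ is a $k\times(q+1)s$ matrix over $\F_2$, $b\in\bits^k$,
and $w$ fills the remaining positions. There is room for this, since $k\ge4$
and $ps+k(q+1)s+k\le\frac32k^3+\frac{15}2k^2+k\le k^4$. We identify a
polynomial in $\F[\xi]$ of degree at most $q$ with its $(q+1)s$ coefficient
bits. Define points $a_i\in\F^m$ and polynomials $g_i$ by
\[
a_0=(0,\dots,0),\qquad a_i=a_{i-1}[v(i)\leftarrow r_i],\qquad
g_i(\xi)=F_i(a_{i-1}[v(i)\leftarrow\xi]).
\]
Note that $g_i$ depends only on $y$ and $r_1,\dots,r_{i-1}$.

Let $A^*$ contain a string of length $N$ if, for some $N$-small $y$ and some
$1\le i\le p$, its parsing satisfies $b=Ug_i$. Then $A^*\in\PSPACE$. Each pair
$(y,i)$ contributes density $2^{-k}$, and there are at most
$2^{k/4+1}\cdot k/4$ pairs. Hence $\mu(A^*\cap\bits^N)\le2^{-N^{1/5}}$ for
large~$N$, and $A^*$ is thin.

For $N$-small~$y$, the protocol $\Pi(y,N)$ is as follows.
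\begin{enumerate}
\item Arthur sends uniformly random $r_1,\dots,r_p\in\F$.
\item Merlin sends polynomials $h_1,\dots,h_p$ of degree at most~$q$. Put
$c_0=1$ and $c_i=h_i(r_i)$. Arthur rejects unless $c_p=F_p(a_p)$ and
\[
c_{i-1}=\Phi_i\bigl((a_{i-1})_{v(i)},h_i(0),h_i(1)\bigr)
\qquad(1\le i\le p).
\]
\item Arthur sends fresh uniformly random $r'_1,\dots,r'_p$, $U$ and~$w$. The
\emph{outputs} of the protocol are the $p$ strings
\[
o_i=r_1\cdots r_{i-1}\;r'_i\cdots r'_p\;U\;w\;(Uh_i)\ \in\ \bits^N .
\]
\end{enumerate}

\begin{lemma}\label{lem:protocol}
Let $y$ be $N$-small.
\begin{enumerate}
\item If $y$ is true and Merlin sends $h_i=g_i$, then Arthur does not reject,
and all outputs lie in~$A^*$.
\item Suppose $y$ is false, $B\subseteq\bits^N$ and $\mu(B)\le\delta$, where
$0<\delta\le1$. Then, for every strategy of Merlin, the probability that Arthur
does not reject and all outputs lie in $B$ is at most
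\[
2\sqrt\delta-\delta+(q^2+1)2^{-k/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(1) follows from~\eqref{eq:rec} and the definition of~$A^*$.

For~(2), let $\beta_i$ be the fraction of the length $N$ extensions of
$r_1\cdots r_{i-1}$ which lie in~$B$, and let $\beta=\max_i\beta_i$. The random
variables $\beta_1,\dots,\beta_p$ form a martingale with values in $[0,1]$, and
$\beta_1\le\delta$. The maximal inequality gives
$\Pr[\beta\ge\sqrt\delta]\le\sqrt\delta$. Hence
\begin{equation}\label{eq:max}
\mathbb E[\beta]\le\sqrt\delta+(1-\sqrt\delta)\sqrt\delta=2\sqrt\delta-\delta .
\end{equation}

Put $\eta=2^{-k/3}$. Let $\Lambda_i$ be the set of polynomials $h$ of degree at
most $q$ such that, if $h_i=h$, then $o_i\in B$ with probability greater than
$\beta_i+\eta$ over step~3. Because $o_i$ contains the fresh elements
$r'_i,\dots,r'_p$, the set $\Lambda_i$ depends only on $r_1,\dots,r_{i-1}$.

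Suppose $\Lambda_i$ is nonempty and $h_i$ is drawn uniformly from it. Then
$o_i\in B$ with probability greater than $\beta_i+\eta$. By~(F2), $o_i$ is
within statistical distance $\frac12\sqrt{2^k/|\Lambda_i|}$ of a uniform
extension of $r_1\cdots r_{i-1}$, and such an extension lies in $B$ with
probability~$\beta_i$. Therefore $|\Lambda_i|\le2^k\eta^{-2}$.

Call $(r_1,\dots,r_p)$ \emph{bad} if $h(r_i)=g_i(r_i)$ for some $i$ and some
$h\in\Lambda_i\setminus\{g_i\}$. The element $r_i$ is independent of
$\Lambda_i$ and~$g_i$, and $h-g_i$ has at most $q$ roots. Since
$|\F|\ge2^{2k}$,
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le pq\cdot2^k\eta^{-2}\cdot2^{-2k}\le q^22^{-k/3}.
\end{equation}

Now fix challenges which are not bad, and a reply which Arthur does not reject.
We have $c_0\ne F_0(a_0)$ and $c_p=F_p(a_p)$. So there is an $i$ with
$c_{i-1}\ne F_{i-1}(a_{i-1})$ and $c_i=F_i(a_i)$. By~\eqref{eq:rec} and
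Arthur's check, the first condition gives $h_i\ne g_i$. The second says that
$h_i(r_i)=g_i(r_i)$. Thus $h_i\notin\Lambda_i$, and $o_i\in B$ with probability
at most $\beta+\eta$ over step~3. Averaging over the challenges, and using
\eqref{eq:max} and~\eqref{eq:bad}, gives the bound.
\end{proof}

The lemma already gives the hitting set result mentioned in the introduction.

\begin{corollary}\label{cor:hit}
Suppose $\AM\ne\PSPACE$. If $D\in\coNP$ and, for some constant~$c$,
$\mu(D\cap\bits^N)\ge N^{-c}$ for all large~$N$, then $D\cap A^*$ is infinite.
\end{corollary}

\begin{proof}
Suppose $D\cap A^*$ is finite. Given~$y$, run $\Pi(y,N)$ with $N=(4q)^4$, and
then let Merlin send $\NP$ witnesses that no output is in~$D$. Long true
formulas are always accepted. For $\delta=1-N^{-c}$ we have
$2\sqrt\delta-\delta=1-(1-\sqrt\delta)^2\le1-N^{-2c}/4$. So long false formulas
are accepted with probability at most $1-N^{-2c}/5$. By~(F1), $\AM=\PSPACE$.
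\end{proof}

Lemma~\ref{lem:cover} provides less than the set used in this proof. It covers
a product of $J$ slices of $A^*$ by a small set, and it does not say which
slice accounts for the smallness. We therefore run the protocol once for each
slice.

\begin{theorem}\label{thm:AM}
If every real which is not BPS random fails an $\NP$ test, then
$\AM=\PSPACE$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} to $A^*$ and the family of $\NP$ tests. Given a
long formula~$y$, take the least $j$ with $N_j\ge(4q)^4$. Arthur and Merlin run
\[
\Pi(y,N_j),\ \Pi(y,N_{j+1}),\ \dots,\ \Pi(y,N_{j+J-1})
\]
one after another. There are $p^J$ ways to concatenate one output from each
run, in order. Merlin sends an $\NP$ witness for membership in $W_j$ of each
concatenation. Arthur accepts if he has not rejected and all the witnesses are
valid. As $J$ is constant, this is a polynomial time public coin protocol with
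a constant number of messages. If $y$ is true, the honest Merlin always wins.

Suppose $y$ is false. Put $\delta=2^{-N_j/(2J+2)}$. For $0\le e\le J$, call a
string of length $N_j+\dots+N_{j+e-1}$ \emph{light} if a fraction at most
$\delta^{J+1-e}$ of its extensions of length $R_j$ lie in~$W_j$. The empty
string is light. A light string with $e=J$ is not in~$W_j$, since $\delta<1$.

Assume that, after $e<J$ runs, some concatenation $u$ of their outputs is
light. By Markov's inequality, the set
\[
B=\{z\in\bits^{N_{j+e}}:uz\text{ is not light}\}
\]
has density at most~$\delta$. This set is fixed before the next run begins. By
Lemma~\ref{lem:protocol}, that run either rejects or has an output $z$ with
$uz$ light, except with probability at most
$2\sqrt\delta+(q^2+1)2^{-4q/3}$. So Arthur accepts with probability at most
$J$ times this quantity, which tends to $0$ as $|y|\to\infty$. By~(F1),
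$\AM=\PSPACE$.
\end{proof}

The tests associated with Kolmogorov BPT randomness are $\NP$ tests. So
Theorem~\ref{thm:AM} completes parts (5) and~(6) of Theorem~\ref{thm:main}.

\subsection{Probabilistic encoders}

Call a test $(H_n)$ \emph{recognizable} if some probabilistic polynomial time
algorithm, given $(1^n,\sigma)$, accepts each $\sigma\in H_n$ with probability
at least $2/3$, and accepts a uniformly random $\sigma\in\bits^{f(n)}$ with
overall probability at most $2^{-n}$. Every $\Pt$ test is recognizable. So is a
test associated with a probabilistic encoder: run the encoder and check its
output. Thus the next theorem completes part~(4). Its proof follows the
learning argument of~\cite{IW,TV}.

\begin{theorem}\label{thm:BPP}
Let $\mathcal F$ be a countable family of recognizable tests. If every real
which is not BPS random fails a member of $\mathcal F$, then $\BPP=\PSPACE$.
\end{theorem}

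\begin{proof}
For a formula~$y$, now put $s=s(q)$, $\F=\F_{2^s}$ and $L=(m+1)s+1$. For
$0\le i\le p$, a \emph{$(y,i)$-sample} is an $L$-bit string
\[
(a,\,u,\,\langle u,F_i(a)\rangle),\qquad a\in\F^m,\ u\in\bits^s .
\]
Let $A$ contain $z$ if, for some $y$ with $L\le|z|^{1/4}$ and some~$i$, the
string $z$ is a substring of a concatenation of $(y,i)$-samples. Then
$A\in\PSPACE$. At length~$N$ there are at most $2^{N^{1/4}+1}N^{1/2}$ choices
of $y$, $i$ and the offset of the samples. For each choice, $z$ contains at
least $N^{3/4}-2$ whole samples, and the last bit of each is determined by its
other bits. Hence $A$ is thin.

Apply Lemma~\ref{lem:cover}. Given a long formula~$y$, take the least $j$ with
$N_j\ge L^4$, and put $t=\lceil R_j/L\rceil$. Let $\mathcal A$ be the algorithm
which reads $t$ pieces of $L$ bits, lets $z$ be the first $R_j$ bits, and runs
the recognizer on $(1^{N_j},\hat z)$. It accepts any $t$ pieces which are all
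$(y,i)$-samples with probability at least $2/3$. It accepts uniform pieces with
probability at most $2^{S_j-N_j}\le1/6$.

We claim that, given $y$, $i$ and an oracle for $F_i$ on $\F^m$, a randomized
algorithm can build an oracle-free circuit for $F_i$ with error probability at
most $2^{-q}$. Its running time is a fixed polynomial in~$|y|$, with each
oracle call counted as one step.

The claim proves the theorem. We start from the formula for~$F_p$. Given a
circuit for~$F_i$, equation~\eqref{eq:rec} lets us answer oracle calls to
$F_{i-1}$, and the claim gives a circuit for $F_{i-1}$. All these circuits obey
the same polynomial size bound. After $p$ steps we can evaluate~$F_0$.

To prove the claim, let $p_e$ be the probability that $\mathcal A$ accepts when
the first $e$ pieces are independent random $(y,i)$-samples and the rest are
uniform. Then $p_t-p_0\ge1/2$. Choose at random an index $e\in\{1,\dots,t\}$,
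samples for the first $e-1$ pieces (using the oracle), uniform strings for the
last $t-e$ pieces, coins for $\mathcal A$, and a bit~$b$. Call these
choices~$\omega$. Define the circuit $Y_\omega(a,u)$ to output $b$ if
$\mathcal A$ accepts with $(a,u,b)$ as piece~$e$, and $1-b$ otherwise. For
fixed~$e$, it outputs $\langle u,F_i(a)\rangle$ with probability
$\frac12+p_e-p_{e-1}$. Hence
\[
\Pr_{\omega,a,u}\bigl[Y_\omega(a,u)=\langle u,F_i(a)\rangle\bigr]
\ge\frac12+\frac1{2t}.
\]
So for a fraction at least $1/(2t)$ of the pairs $(\omega,a)$, the probability
over $u$ is at least $\frac12+\frac1{4t}$.

Apply (F3) to $Y_\omega(a,\cdot)$ and add its coins to~$\omega$. This gives
circuits $Y'_\omega$ with $\Pr_{\omega,a}[Y'_\omega(a)=F_i(a)]\ge2\epsilon$,
where $1/\epsilon$ is a fixed polynomial in~$|y|$. With probability at least
$\epsilon$ over~$\omega$, the circuit $Y'_\omega$ agrees with $F_i$ on a
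fraction at least $\epsilon$ of~$\F^m$. Since $|\F|\ge2^q$, (F4) applies for
long~$y$. Choose one of the listed machines at random, reduce its error below
$|\F|^{-m}/2$ by majority vote, and fix its coins at random. Altogether, one
such trial produces a circuit which computes $F_i$ everywhere with probability
at least $1/\poly(|y|)$.

Run polynomially many trials, and compare each resulting circuit with the
oracle at polynomially many random points. Except with probability $2^{-q-1}$,
some circuit passes, and every circuit which passes is wrong on a fraction at
most $1/(4q+4)$ of~$\F^m$. Take one that passes. To compute $F_i(a)$, choose
$a'\in\F^m$ at random, evaluate the circuit at $a+\xi a'$ for $q+1$ distinct
nonzero values of~$\xi$, and interpolate to $\xi=0$. For every~$a$, this is
correct with probability at least~$3/4$. A majority vote with randomly fixed
coins now gives a circuit which is correct everywhere, except with probability
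$2^{-q-1}$.
\end{proof}

\subsection{Martin-L\"of tests, encoders and martingales}

It remains to improve $\BPP$ to $\ZPP$, $\LOSSY$ and $\Pt$. As in Kabanets and
Cai~\cite{KC}, a string which passes a suitable test is a hard truth table. The
three definitions differ in how such a string can be found.

\begin{proof}[Proof of the ``only if'' directions of Theorem~\ref{thm:main}(1)--(3)]
In each case the associated tests are $\Pt$ tests, so Theorem~\ref{thm:BPP}
gives $\BPP=\PSPACE$. Let $\Psi(y)$ be the truth value of~$y$, and take $c$ and
$\Psi^*$ from Lemma~\ref{lem:hard}.

Let $A$ be the set of truth tables $T$ with $\CC(T)\le\sqrt{|T|}$. It has
$2^{O(\sqrt N\log N)}$ members of length~$N$, so it is thin. Apply
Lemma~\ref{lem:cover} to $A$ and the associated tests. Given a long
formula~$y$, take the least $j$ with $\sqrt{N_j}\ge(|y|+2)^c$.

Suppose $z=z_0\cdots z_{J-1}\notin W_j$, where $|z_e|=N_{j+e}$. Then some $z_e$
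is not in~$A$, so $\CC(z_e)>\sqrt{N_j}$. Pad each $z_e$ with zeros to length
$N_{j+J-1}$, concatenate them, and pad the result to a power of two. Each $z_e$
is obtained from this table $T$ by fixing input variables. Hence
$\CC(T)>\sqrt{N_j}$, and $\Psi^*(y,T)$ is the truth value of~$y$. So it is
enough to find a string of length $R_j$ outside~$W_j$.

For part~(3), choose $z$ at random until $z\notin W_j$. Membership in $W_j$ is
decidable in polynomial time, and $\mu(W_j)\le1/2$. Hence $\ZPP=\PSPACE$.

For part~(1), the test comes from a martingale $d\in\FP$. Starting
from~$\pi_j$, choose the bits of $z$ one at a time so that $d$ never increases.
Then $d(\hat z)\le d(\pi_j)\le2^{S_j}<2^{N_j}$, so $z\notin W_j$. Hence
$\Pt=\PSPACE$.

For part~(2), the test comes from a function $M\in\FP$ and an encoder~$E$.
Given~$z$, write $\pi_jz=\hat zz'$ and put $\tau=E(1^{N_j+1},\hat z)$. The
length of $z'$ depends only on~$j$. If $z\in W_j$, then $M(\tau)=\hat z$ and
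\[
|z'\tau|\le S_j+R_j-N_j-1\le R_j-2 .
\]
Let $C(z)$ be $z'\tau10\cdots0$, padded to length $R_j-1$, or $0^{R_j-1}$ if
$z'\tau$ is too long. Let $D$ remove the padding, form $M(\tau)z'$ and delete
the prefix~$\pi_j$. If this does not give a string of length~$R_j$, let $D$
output $0^{R_j}$. Circuits for $C$ and $D$ can be built in polynomial time, and
$D(C(z))=z$ for all $z\in W_j$. So every solution of the instance $(C,D)$ lies
outside~$W_j$. Hence $\LOSSY=\PSPACE$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Relativization}

The proofs in this section all use arithmetization, and some non-relativizing
step is unavoidable. In the next statement, all machines may query the oracle
on strings of polynomial length.

\begin{proposition}
There is an oracle relative to which all six notions of BPT randomness coincide
with BPS randomness, and $\AM\ne\PSPACE$.
\end{proposition}

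\begin{proof}
Put $\ell_0=2$ and $\ell_{i+1}=2^{\ell_i}$. The oracle $O$ is the join of a
$\PSPACE$-complete set and a set~$Z$. The set $Z$ has at most one string of
each length $\ell_i$, and no other strings.

We choose $Z$ so that $\{1^{\ell_i}:Z\cap\bits^{\ell_i}=\emptyset\}$ is not in
$\AM^O$. For each two-message protocol in turn, take a new $i$, larger than
those used before, such that its running time on $1^{\ell_i}$ is less than
$2^{\ell_i}/3$. If it accepts with probability less than $2/3$ when $Z$ is empty
at this length, leave $Z$ empty there. Otherwise, fix one accepting computation
for each accepted coin string. Some string of length $\ell_i$ is queried by
these computations for less than $1/3$ of all coin strings. Put it into~$Z$.
The acceptance probability remains above~$1/3$.

Now let $X$ fail a $\PSPACE^O$ test $(H_n)$. We may assume that its length
function is a polynomial, and that the queries for $H_n$ have length at most
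$n^c$ when $n\ge2$. Call $n$ \emph{good} if no $\ell_i$ lies in $(n,(4n)^c]$.
For large~$n$, at least one of $n$ and $(4n)^c$ is good. Let $n'$ be the first
which is. There are at most
$\prod_{\ell_i\le n'}(2^{\ell_i}+1)\le2^{3n'}$ candidates for the part of $Z$
used by $H_{4n'}$. Compute $H_{4n'}$ under each candidate, enforcing the space
and query bounds, and discard the results of density greater than $2^{-4n'}$.
The union $H'_n$ of the rest has density at most $2^{-n}$ and contains the true
$H_{4n'}$. For the finitely many small~$n$, put $H'_n=H_n$.

Then $(H'_n)$ is an unrelativized $\PSPACE$ test which $X$ fails. By
Theorem~\ref{thm:BCR} and the inclusion $\FPSPACE\subseteq\FP^O$, the real $X$
is not BPT random relative to $O$ in any of the six senses. Conversely, all the
associated tests relative to $O$ are $\PSPACE^O$ tests.
\end{proof}

\section{Conclusions and future research}\label{sec:concl}

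For five polynomial time versions of the definition of BPS randomness, we have
found a collapse of $\PSPACE$ which holds exactly when that version defines the
BPS random reals. The Kolmogorov version with no encoder is left between
$\BPP=\PSPACE$ and $\AM=\PSPACE$, and we do not know whether either condition
is exact. The weak tests of~\cite{BCR}, which halve the measure inside each
interval of the previous level, raise the same question. The constructions of
Section~\ref{sec:suff} do not obviously produce weak tests.

Corollary~\ref{cor:hit} saves only $N^{1/5}$ of $N$ bits. The reason is that
each output of the protocol records the earlier challenges, and a challenge has
to be longer than the hash. It would be valuable to know whether
$\AM\ne\PSPACE$ also yields such hitting sets with only $2^{N^\epsilon}$
strings of length~$N$.

\end{document}
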